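# An Elementary Proof of the Lee–Gu Identifiability Theorem for General-response Cognitive Diagnostic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cognitive diagnostic models (CDMs) explain item responses through several binary latent attributes. Lee and Gu (2024) proved an identifiability theorem for CDMs with arbitrary response types, a known **Q**-matrix, and positive profile proportions. If every attribute has two informative items that measure it alone, and the remaining items distinguish every pair of profiles, then the parameters are determined up to sign flips of the attributes. Their proof discretizes the responses and applies Kruskal's theorem on tensor decompositions. We give a short, self-contained proof of the full theorem. It treats one attribute at a time and rests on a single covariance identity, with no tensors, matrix ranks, eigenvectors, or limits. The same argument allows a weaker condition on the remaining items.

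**Keywords:** Cognitive diagnostic model; General responses; Identifiability; Method of moments; **Q**-matrix.

## 1 Introduction

Cognitive diagnostic models (CDMs) describe a student by $K$ binary attributes and use a **Q**-matrix to record which attributes each test item involves. Tests now produce response times and counts as well as right-or-wrong answers, and Lee and Gu (2024) formulated a CDM that accommodates any response type. Their main theorem gives conditions under which the distribution of the responses determines this model.

Existing identifiability proofs for such CDMs mostly follow one of two routes. The first views the model as a mixture of $2^K$ classes and applies the uniqueness theorem of Kruskal (1977), following Allman et al. (2009). Examples are Fang et al. (2019), Culpepper (2019), and Lee and Gu (2024). This route recovers unlabeled classes, which must then be matched to attribute profiles. The second route, due to Xu (2017), manipulates a matrix of marginal probabilities. It avoids Kruskal's theorem, but it is developed for binary responses under monotonicity assumptions.

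This note offers two things. *First*, it proves the theorem of Lee and Gu, under their hypotheses, from the fact that expectations of independent variables multiply. The $2^K$-class mixture is never decomposed. Each attribute is handled separately, and its sign flip appears as a solution of $t(1-t)=0$. *Second*, it shows that the theorem's condition on the remaining items can be weakened by changing one step of the proof.

Section 2 sets up the model. Section 3 states the results, explains the idea, and relates it to earlier work. Section 4 discusses the limits of the method. The complete proofs are in the Supplementary Material, which follows Section 4.

## 2 General-response Cognitive Diagnostic Models

We use the model of Lee and Gu (2024, Section 2.1). The responses are $\mathbf Y=(Y_1,\dots,Y_J)$, where $Y_j$ takes values in an arbitrary measurable space $(\mathcal Y_j,\mathcal F_j)$. The latent profile is $\mathbf A=(A_1,\dots,A_K)\in\{0,1\}^K$, and $\mathbf Q=(q_{j,k})$ is a known $J\times K$ binary matrix. We write $[K]=\{1,\dots,K\}$, $\mathbf 0$ for the zero profile, and $\mathbf e_k$ for the $k$th unit vector.

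**Definition 1** (General-response CDM). A *parameter* $(\mathbf p,\{\mathbb P_{j,\alpha}\})$ consists of a probability vector $\mathbf p=(p_\alpha)$ on $\{0,1\}^K$ and probability measures $\mathbb P_{j,\alpha}$ on $\mathcal Y_j$ such that

$$
\mathbb P_{j,\alpha}\ \text{ depends on }\alpha\text{ only through }(\alpha_k: q_{j,k}=1). \tag{1}
$$

It defines the joint law

$$
\mathbb P(\mathbf A=\alpha,\ Y_1\in S_1,\dots,Y_J\in S_J)=p_\alpha\prod_{j=1}^J\mathbb P_{j,\alpha}(S_j),\qquad S_j\in\mathcal F_j. \tag{2}
$$

Item $j$ is *pure* for attribute $k$ if the $j$th row of $\mathbf Q$ is $\mathbf e_k$. It is *informative* if the measures $\mathbb P_{j,\alpha}$, $\alpha\in\{0,1\}^K$, are not all equal. Lee and Gu assume, as part of their model, that all proportions are positive and that items are informative. We list these assumptions in the theorem, and need them only for the true parameter.

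## 3 Identifiability of General-response CDMs

### 3.1 Strict Identifiability

A *sign flip* is a map $\tau(\alpha)=(\tau_1(\alpha_1),\dots,\tau_K(\alpha_K))$ in which each $\tau_k$ is a permutation of $\{0,1\}$. Renaming the profiles by a sign flip preserves (1) and the law of $\mathbf Y$. Strict identifiability says that there is no other ambiguity.

**Definition 2** (Strict identifiability). A parameter $(\mathbf p,\{\mathbb P_{j,\alpha}\})$ is *strictly identifiable* if, for every parameter $(\bar{\mathbf p},\{\bar{\mathbb P}_{j,\alpha}\})$ with the same $\mathbf Q$ and the same law of $\mathbf Y$, there is a sign flip $\tau$ such that

$$
p_\alpha=\bar p_{\tau(\alpha)}\quad\text{and}\quad \mathbb P_{j,\alpha}=\bar{\mathbb P}_{j,\tau(\alpha)}\qquad\text{for all } j,\alpha .
$$

The competing parameter is subject only to Definition 1. It may have zero proportions or uninformative items, and it need not satisfy condition B below.

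**Theorem 1** (Lee and Gu, 2024, Theorem 1). *A parameter with $p_\alpha>0$ for all $\alpha$ is strictly identifiable under the following two conditions.*

*A. After reordering the items, $\mathbf Q=[\mathbf I_K,\mathbf I_K,\mathbf Q^{*\top}]^\top$, and the first $2K$ items are informative.*

*B. Whenever $\alpha\ne\alpha'$, some item $j>2K$ has $\mathbb P_{j,\alpha}\neq\mathbb P_{j,\alpha'}$.*

The proof is in Section S.1, and its idea is as follows. The two pure items of attribute $k$ give statistics $X_k$ and $X_k'$ whose conditional means both equal $A_k$. Since $A_k$ is binary, $X_k-X_k'$ and $X_k(1-X_k')$ have conditional mean zero. Condition B supplies a statistic of the other items that is correlated with $A_k$, and comparing covariances with it shows that these two conditional means also vanish in any competing model. In that model, therefore, $X_k$ and $X_k'$ share a nonconstant conditional mean with values in $\{0,1\}$, which must be $A_k$ or $1-A_k$. Products of these statistics then act as indicators of the profiles, so every parameter is an observable expectation or a ratio of two.

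For comparison, Lee and Gu partition the sample spaces, verify Kruskal's rank conditions for the resulting tensor, and transfer the uniqueness back to the original distributions. Kruskal's theorem can be replaced by simultaneous diagonalization, as in Bonhomme et al. (2016). That version still has to invert $2^K\times2^K$ matrices, identify common eigenvectors, and show that the resulting permutation of classes is a sign flip. None of these tasks arises here. Nor is there a passage through the profiles in order of the number of mastered attributes, as in the five-step proof of Xu (2017).

Several ingredients have precedents.

- Identification of a single binary latent variable from three conditionally independent views is classical (Lazarsfeld and Henry, 1968; Hui and Walter, 1980; Hall and Zhou, 2003).
- The closest work in overall plan is the method of moments for binary networks of Halpern and Sontag (2013) and Halpern et al. (2015). The former learns parameters from triples of observations coupled by one latent variable. The latter recovers latent moments by inverting the noise in dedicated "anchor" observations.
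- The statistic $X_k$ is the standard misclassification correction (Rogan and Gladen, 1978).
- Subtracting constants so that a product vanishes on chosen profiles is the device of Xu (2017, Proposition 3).
- The constraint $A_k^2=A_k$ is exploited through low-order moments by Jaffe et al. (2018).

The contribution here is to combine these ideas into a direct proof of Theorem 1. No result from these papers is used in it.

### 3.2 A Weaker Condition on the Remaining Items

Condition B enters the proof only to produce the statistic correlated with $A_k$. Such a statistic exists more generally. Write $\mathbf A_{-k}$ for $\mathbf A$ without its $k$th coordinate.

**Proposition 1.** *A parameter with $p_\alpha>0$ for all $\alpha$ is strictly identifiable if condition A holds and each $k\in[K]$ satisfies at least one of the following:*

*(i) $\mathbb P_{j,\alpha}\ne\mathbb P_{j,\alpha'}$ for some $j>2K$ and some $\alpha,\alpha'$ that differ only in coordinate $k$;*

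*(ii) $A_k$ is not independent of $\mathbf A_{-k}$.*

Condition B implies (i) for every $k$, but not conversely. For example, take $K=2$ and $J=5$. Let the fifth item have one distribution at the profile $(1,1)$ and a different, common distribution at the other three profiles. Then B fails, while (i) holds for both attributes.

For binary responses under monotonicity, Xu (2017, Theorem 1) proved identifiability from condition A and the case $(\alpha,\alpha')=(\mathbf 0,\mathbf e_k)$ of (i). Alternative (ii) is the "blessing of dependence" of Gu (2025, Theorem 3.3), stated there for categorical responses with two pure items per attribute. Proposition 1 obtains both mechanisms, for arbitrary response types, from one argument.

## 4 Discussion

Under condition A, identifying a CDM reduces to $K$ separate questions about a single binary variable, and a covariance identity answers each of them. The response type plays no role, because the attributes are identified from finitely many events.

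The method has three limits. *First*, it needs pure items, so it does not give the generic identifiability result of Lee and Gu (2024, Theorem 2). *Second*, it uses the fact that every function of a binary variable is affine, so attributes with more levels would need a further argument. *Third*, like the original theorem, it takes the **Q**-matrix as known.

## Supplementary Material

### S.1 Proof of Theorem 1

Let $(\bar{\mathbf p},\{\bar{\mathbb P}_{j,\alpha}\})$ be a parameter that gives the same law of $\mathbf Y$ as the true one. Bars denote quantities computed under this parameter. A *statistic* is a bounded measurable function of $\mathbf Y$, so the means and covariances of statistics agree in the two models.

For every $\alpha$, let $\mathbb E_\alpha$ and $\bar{\mathbb E}_\alpha$ denote expectation under $\bigotimes_j\mathbb P_{j,\alpha}$ and $\bigotimes_j\bar{\mathbb P}_{j,\alpha}$. Both factor over statistics that use disjoint sets of items. Empty products equal one.

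**Step 1: two unbiased statistics for each attribute.** Item $k\in[K]$ is pure and informative. Hence some event $S$ has probability $s_0$ when $\alpha_k=0$ and probability $s_1\ne s_0$ when $\alpha_k=1$. Put

$$
X_k=\frac{\mathbb 1\{Y_k\in S\}-s_0}{s_1-s_0},
$$

and construct $X_k'$ from item $K+k$ in the same way. Then

$$
\mathbb E_\alpha X_k=\mathbb E_\alpha X_k'=\alpha_k\qquad\text{for all }\alpha. \tag{S.1}
$$

These statistics are built from the true parameter and stay fixed when we pass to the barred model.

**Step 2: a third statistic correlated with $A_k$.** Fix $k$. By condition B, there are $j>2K$ and $S\in\mathcal F_j$ with $\delta:=\mathbb P_{j,\mathbf e_k}(S)-\mathbb P_{j,\mathbf 0}(S)\neq0$. The statistic

$$
W=\big(\mathbb 1\{Y_j\in S\}-\mathbb P_{j,\mathbf 0}(S)\big)\prod_{l\ne k}(1-X_l)
$$

uses neither item $k$ nor item $K+k$. By (S.1), $\mathbb E_\alpha W=\delta\,\mathbb 1\{\alpha=\mathbf e_k\}$. Therefore

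$$
\operatorname{Cov}(A_k,W)=\delta\,p_{\mathbf e_k}\,\mathbb P(A_k=0)\ne0 .
$$

**Step 3: the sign flip.** Let $T$ be any statistic of items $k$ and $K+k$. By (1), its conditional mean in either model is a function of the binary variable $\alpha_k$. So there are constants with

$$
\mathbb E_\alpha T=a+b\,\alpha_k,\qquad \bar{\mathbb E}_\alpha T=\bar a+\bar b\,\alpha_k .
$$

Since $T$ and $W$ use disjoint items, $\mathbb E_\alpha[TW]=(a+b\,\alpha_k)\,\mathbb E_\alpha W$, and likewise with bars. Computing the covariance of $T$ and $W$ in each model gives

$$
b\,\operatorname{Cov}(A_k,W)=\operatorname{Cov}(T,W)=\bar b\;\overline{\operatorname{Cov}}(A_k,W). \tag{S.2}
$$

Write $\bar{\mathbb E}_\alpha X_k=\tau_k(\alpha_k)$, where for now $\tau_k$ is a real function on $\{0,1\}$.

First take $T=X_k$. Then $b=1$, so the left side of (S.2) is nonzero. Hence $\overline{\operatorname{Cov}}(A_k,W)\ne0$ and $\tau_k(1)-\tau_k(0)=\bar b\ne0$.

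Next take $T=X_k-X_k'$ or $T=X_k(1-X_k')$. In both cases (S.1) gives $a=b=0$. Then (S.2) forces $\bar b=0$, and so $\bar a=\bar{\mathbb E}T=\mathbb ET=0$. Thus $\bar{\mathbb E}_\alpha T=0$ for every $\alpha$. For the two choices of $T$, this reads

$$
\bar{\mathbb E}_\alpha X_k'=\tau_k(\alpha_k),\qquad \tau_k(\alpha_k)\big(1-\tau_k(\alpha_k)\big)=0 .
$$

So $\tau_k$ takes two distinct values in $\{0,1\}$; that is, it is a permutation of $\{0,1\}$. Doing this for every $k$ gives a sign flip $\tau=\tau^{-1}$ with

$$
\bar{\mathbb E}_\alpha X_k=\bar{\mathbb E}_\alpha X_k'=\tau_k(\alpha_k)\qquad\text{for all }k,\alpha. \tag{S.3}
$$

**Step 4: reading off the parameters.** Fix any item $j$ and any profile $\alpha$. Let

$$
D=\prod_{k:\,\alpha_k=1}X_k\prod_{k:\,\alpha_k=0}(1-X_k),
$$

with every $X_k$ replaced by $X_k'$ if $j\le K$, so that $D$ does not use item $j$. By (S.1) and (S.3), $\mathbb E_\beta D=\mathbb 1\{\beta=\alpha\}$ and $\bar{\mathbb E}_\beta D=\mathbb 1\{\beta=\tau(\alpha)\}$ for every profile $\beta$. Hence, for every $S\in\mathcal F_j$,

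$$
p_\alpha\,\mathbb P_{j,\alpha}(S)=\mathbb E\big[D\,\mathbb 1\{Y_j\in S\}\big]=\bar p_{\tau(\alpha)}\,\bar{\mathbb P}_{j,\tau(\alpha)}(S).
$$

Taking $S=\mathcal Y_j$ gives $p_\alpha=\bar p_{\tau(\alpha)}$. Dividing by this positive number gives $\mathbb P_{j,\alpha}=\bar{\mathbb P}_{j,\tau(\alpha)}$. ∎

### S.2 Proof of Proposition 1

Only Step 2 needs to change. For each $k$ we need a statistic $W$ that uses neither item $k$ nor item $K+k$ and has $\operatorname{Cov}(A_k,W)\neq0$. For a profile $\alpha$, put

$$
D_\alpha=\prod_{l\ne k:\,\alpha_l=1}X_l\prod_{l\ne k:\,\alpha_l=0}(1-X_l),
\qquad\text{so that}\qquad
\mathbb E_\beta D_\alpha=\mathbb 1\{\beta_{-k}=\alpha_{-k}\}.
$$

Under (i), label the two profiles so that $\alpha_k=0$ and $\alpha'_k=1$, and choose $S$ with $\delta:=\mathbb P_{j,\alpha'}(S)-\mathbb P_{j,\alpha}(S)\ne0$. Take $W=(\mathbb 1\{Y_j\in S\}-\mathbb P_{j,\alpha}(S))\,D_\alpha$. Then $\mathbb E_\beta W=\delta\,\mathbb 1\{\beta=\alpha'\}$, so $\operatorname{Cov}(A_k,W)=\delta\,p_{\alpha'}\,\mathbb P(A_k=0)\ne0$.

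Under (ii), some $\alpha$ has $\operatorname{Cov}(A_k,\mathbb 1\{\mathbf A_{-k}=\alpha_{-k}\})\ne0$. This covariance equals $\operatorname{Cov}(A_k,D_\alpha)$, so take $W=D_\alpha$. ∎
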